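# Repeated Lossy Compression with Privacy Constraints: Joint Leakage of Near-Optimal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto's lossy source coding problem with an equivocation constraint is considered when a fixed number of encoders release the same finite-alphabet memoryless database. Each encoder sees only its own copy, in which every record is resampled with probability $\epsilon$. The encoders may agree in advance on their codes and on secret randomness. We show that, for arbitrary codes whose rates are within $o(\epsilon)$ of the optimum, the joint equivocation is asymptotically that of conditionally independent test channels, possibly with time sharing. For binary reconstructions and positive optimal rate, time sharing does not occur, and all optimal codes have the same limit. The order $\epsilon$ of this threshold cannot be improved in general. For independent runs of the randomized polar encoder, averaged over a common frozen vector, the formula holds even on identical copies. In an example, five optimal releases, each with vanishing leakage rate, reveal more about the private source than the uncompressed public source does.

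## I. Introduction

Private data is rarely released only once. A database may be compressed again after small changes, or several organizations may publish versions of nearly the same records. Releases that are harmless separately can then be harmful together, as is known from composition attacks on anonymized tables [1].

For a single release, the tradeoff between rate, distortion of a public source $X$, and equivocation of a private source $Y$ was found by Yamamoto [2]. Mokhtarinezhad, Kliewer, and Simeone [3] attain it with polar codes, building on [4], [5]. They define a code to be deterministic, whereas their encoder uses randomized rounding. The distinction appears minor, since such rounding consumes randomness at a vanishing rate [6]. However, only a deterministic encoder is sure to repeat itself. This raises two questions. How much do further runs of the polar encoder leak? Can the extra leakage be avoided by fixing its random bits, or by using another optimal code?

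The closest earlier results concern distributed source coding. Independently drawn random codebooks behave like conditionally independent test channels [7], and this can be suboptimal for sources with nearly common components [8]. Shirani and Pradhan preserve correlation by using short quantizers [9], and they prove that a class of single-letter random ensembles fails to preserve it [10]. For arbitrary good codes, the behavior of a single quantizer is described in [11], [12]. We are not aware of an earlier result that determines the joint behavior of several arbitrary near-optimal quantizers.

Here we compute the joint equivocation of any fixed number of codes on copies with resampling probability $\epsilon$, provided that their excess rates are $o(\epsilon)$ (Propositions 1 and 2). We then treat independent runs of the polar encoder on identical copies (Proposition 3). Finally, we show that the threshold on the excess rate is tight for some test channels, and that a logarithmic factor more always suffices to avoid the extra leakage (Proposition 4). The main argument starts from the area identity for erasures [13]. Related phenomena are the vanishing extrinsic information of good channel codes above capacity [14] and chaos in extremal Gaussian fields [15].

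*Notation:* Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. The vector $S^{\setminus i}$ is $S^n$ without its $i$th entry. The index $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else. We put $\psi(x)=x\log(e+1/x)$ and $\psi(0)=0$. The letter $c$ denotes constants that depend only on the source pmf, the reconstruction alphabet, and the number of encoders.

## II. System Model and Preliminary Results

The database consists of i.i.d. records $S_i=(X_i,Y_i)$ with pmf $Q$ and finite support $\mathcal S$. The reconstruction alphabet $\hat{\mathcal X}$ is finite, and $d$ is a bounded distortion measure.

There are $k$ encoders. Encoder $j$ sees a copy $\tilde S_j^n$ in which each record is replaced, with probability $\epsilon$, by a fresh sample from $Q$. Replacements are independent across records and encoders. Each copy is therefore i.i.d. with pmf $Q$. The encoders do not see one another's copies or messages.

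The encoders share a random variable $\Omega$ that is independent of the database and its copies. A function $\Omega_0$ of $\Omega$ is public. This covers deterministic codes, private randomization, secret common keys, and public frozen vectors.

**Definition 1 (Code).** A code of rate $R_j$ consists of a message $M_j=f_j(\tilde S_j^n,\Omega)$ with at most $e^{nR_j}$ values and a reconstruction $\hat X_j^n=g_j(M_j,\Omega_0)$. Write $A_j=\hat X_{j,T}$. The distortion and equivocation of the code are
$$D_j=\mathbb E\,d(\tilde X_{j,T},A_j),\qquad \Delta_j=\tfrac1nH(\tilde Y_j^n|M_j,\Omega_0).$$
Its *empirical test channel* $P_j$ is the joint pmf of $(\tilde S_{j,T},A_j)$, and its *excess rate* is
$$\delta_j=R_j-I(\tilde S_{j,T};A_j).$$

**Definition 2 (Joint equivocation).** The joint equivocation of $k$ codes is
$$\Delta^{(k)}=\tfrac1nH(Y^n|M_1,\dots,M_k,\Omega_0).$$
For pmfs $P_1,\dots,P_k$ on $\mathcal S\times\hat{\mathcal X}$ with first marginal $Q$, let $\Delta^\times_\epsilon(P_1,\dots,P_k)$ be the value of $H(Y|A^k)$ under
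$$Q(s)\prod_{j=1}^k\bigl[(1-\epsilon)P_j(a_j|s)+\epsilon P_j(a_j)\bigr].\tag{1}$$

Thus $\Delta^\times_\epsilon$ is the equivocation obtained when the copies pass through independent memoryless test channels.

### A. Preliminaries

**Lemma 1 ([2]).** The least rate achievable with distortion $D$ and equivocation $\Delta$ is
$$R(D,\Delta)=\min\bigl\{I(S;\hat X):\ \mathbb E\,d(X,\hat X)\le D,\ H(Y|\hat X)\ge\Delta\bigr\}.\tag{2}$$

*Remark 1.* The usual converse inequalities give $R_j\ge I(\tilde S_{j,T};A_j)$ and $\Delta_j\le H(\tilde Y_{j,T}|A_j)$. Hence
$$0\le\delta_j\le R_j-R(D_j,\Delta_j),$$
so every near-optimal code has small excess rate.

**Lemma 2 ([16]).** Let $A$ and $A'$ take values in a fixed finite alphabet. If the laws of $(A,B)$ and $(A',B')$ are at $\ell_1$ distance at most $\xi$, then $|H(A|B)-H(A'|B')|=O(\psi(\xi))$. The implied constant depends only on that alphabet.

For a pmf $P$ on $\mathcal S\times\hat{\mathcal X}$, define
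$$\sigma(P)=\min_z\Bigl\|\sum_az(a)P(\cdot|a)\Bigr\|.$$
The minimum is over real vectors $z$ supported on $\{a:P(a)>0\}$ with $\sum_az(a)=0$ and $\|z\|=1$. If only one symbol is used, set $\sigma(P)=1$. Then $\sigma(P)\le1$, and $\sigma(P)>0$ exactly when the pmfs $P(\cdot|a)$ on $\mathcal S$ are linearly independent.

We call $(D,\Delta)$ *regular* if (2) has a unique minimizer $P^*$ and $\sigma(P^*)>0$.

*Remark 2.* If $|\hat{\mathcal X}|=2$, every feasible pair with $R(D,\Delta)>0$ is regular. Indeed, any minimizer uses both symbols and has two distinct pmfs $P(\cdot|a)$, so $\sigma(P)>0$. Now mix two minimizers using a fair bit $B$ independent of $S$. The mixture is feasible, and $I(S;\hat X)\le I(S;\hat X,B)=R(D,\Delta)$. Equality must hold, so $I(S;B|\hat X)=0$ and the minimizers have the same pmfs $P(\cdot|a)$. The equation $\sum_aP(a)P(\cdot|a)=Q$ then determines $P(a)$.

## III. Joint Leakage of Near-Optimal Codes

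### A. Arbitrary codes on perturbed copies

We compare two observers of the record $S_T$. The first sees only the symbols $A^k$. The second sees all messages, together with
$$V=(T,\Omega,S^{\setminus T}).\tag{3}$$
The joint equivocation lies between their uncertainties. We first show that, for one code, the two observers know almost the same amount.

**Lemma 3.** For every $j$ and every $\epsilon\in(0,1]$,
$$I(S_T;V,M_j|A_j)\le I(\tilde S_{j,T};V,M_j|A_j)\le\delta_j/\epsilon.\tag{4}$$

*Proof:* We drop the index $j$. The first inequality holds because $(V,M)-\tilde S_T-S_T$ is a Markov chain and $A$ is a function of $(V,M)$.

For the second, put $h_0=H(\tilde S_T|A)$ and
$$h(t)=\frac1n\sum_{i=1}^n\mathbb E_{\mathcal A}\,H(\tilde S_i|M,\Omega,\tilde S_{\mathcal A}),$$
where the random set $\mathcal A$ contains each index other than $i$ independently with probability $t$. The function $h$ is nonincreasing and is at most $h_0$.

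Give the indices independent uniform labels in $[0,1]$, apply the chain rule in the order of the labels, and average. This yields
$$\int_0^1h(t)\,dt=\tfrac1nH(\tilde S^n|M,\Omega)\ge H(S)-R=h_0-\delta.$$
Consequently,
$$\epsilon\bigl(h_0-h(1-\epsilon)\bigr)\le\int_{1-\epsilon}^1\bigl(h_0-h(t)\bigr)\,dt\le\delta.\tag{5}$$

The law of $(S_i,\tilde S_i)$ is symmetric. Hence $S^{\setminus i}$ can be generated by keeping each entry of $\tilde S^{\setminus i}$ with probability $1-\epsilon$ and resampling the others. Data processing gives $H(\tilde S_T|V,M)\ge h(1-\epsilon)$. The middle term of (4) equals $h_0-H(\tilde S_T|V,M)$, so (5) completes the proof. ∎

The next lemma shows that this property survives when several messages are combined.

**Lemma 4.** Let $S\sim Q$ and let $V$ be independent of $S$. Let $M_1,\dots,M_k$ be finite-valued and conditionally independent given $(S,V)$, and let $A_j\in\hat{\mathcal X}$ be a function of $(V,M_j)$. Suppose that $I(S;V,M_j|A_j)\le\gamma$ for all $j$, and put $\alpha_j=\mathbb E\|P_{A_j|V}-P_{A_j}\|^2$. Then
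$$I(S;V,M^k|A^k)\le c\gamma,\tag{6a}$$
$$\Bigl\|P_{SA^k}-Q\prod_jP_{A_j|S}\Bigr\|\le c\bigl(\gamma+\max_j\alpha_j\bigr),\tag{6b}$$
$$\sigma(P_{SA_j})^2\,\alpha_j\le2\gamma.\tag{6c}$$

*Proof:* We start with an elementary bound. If random vectors $B_j$ have means $b_j$ and satisfy $\|B_j\|\le\kappa$, then
$$\Bigl\|\mathbb E\bigotimes_jB_j-\bigotimes_jb_j\Bigr\|\le\binom k2\kappa^{k-2}\max_j\mathbb E\|B_j-b_j\|^2.\tag{7}$$
To see this, write the difference of the products as
$$\sum_jB_1\otimes\dots\otimes B_{j-1}\otimes(B_j-b_j)\otimes b_{j+1}\otimes\dots\otimes b_k,$$
and telescope the first $j-1$ factors once more. Terms with one difference have mean zero. The $\binom k2$ terms with two differences are bounded by the Cauchy–Schwarz inequality.

Write $\pi_j=P_{A_j}$, $K_j=P_{A_j|S}$, and $W_j=P_{S|A_j}$. Let $\pi_j^v$ and $K_j^v$ be the versions of the first two conditioned on $V=v$, and define
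$$\rho_j(v)=\sum_{s,a}\bigl|Q(s)K_j^v(a|s)-\pi_j^v(a)W_j(s|a)\bigr|.$$
The relative entropy between the two pmfs in this sum has mean $I(S;V|A_j)\le\gamma$. Pinsker's inequality therefore gives $\mathbb E\rho_j(V)^2\le2\gamma$.

Put $Q_j^v=\pi_j^vW_j$. Marginalizing over $a$ and using $Q=\pi_jW_j$, we obtain
$$\|(\pi_j^v-\pi_j)W_j\|=\|Q_j^v-Q\|\le\rho_j(v).\tag{8}$$
This proves (6c).

Next, the identity $Q(s)K_j(a|s)=\pi_j(a)W_j(s|a)$ gives, for every $s$,
$$Q(s)\,\|K_j^v(\cdot|s)-K_j(\cdot|s)\|\le\rho_j(v)+\|\pi_j^v-\pi_j\|.$$
By the independence assumptions, $P_{A^k|S=s}=\mathbb E\bigotimes_jK_j^V(\cdot|s)$ and $\mathbb EK_j^V=K_j$. Thus (7) with $\kappa=1$ proves (6b).

To prove (6a), define the random functions
$$\ell_j(s)=\frac{P(s|V,M_j)}{Q(s)},\qquad w_j(s)=\frac{W_j(s|A_j)}{Q(s)},$$
and the normalizing constants
$$L=\sum_sQ(s)\prod_j\ell_j(s)=\frac{P(M^k|V)}{\prod_jP(M_j|V)},\qquad L'=\sum_sQ(s)\prod_jw_j(s).$$
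The posterior of $S$ given $(V,M^k)$ is $Q\prod_j\ell_j/L$. The pmf $Q\prod_jw_j/L'$ depends only on $A^k$ and is almost surely positive at $S$. Therefore
$$\begin{aligned}
I(S;V,M^k|A^k)&\overset{(a)}\le\sum_j\mathbb E\log\frac{\ell_j(S)}{w_j(S)}+\mathbb E\log\frac{L'}L\\
&\overset{(b)}\le k\gamma+\mathbb E\frac{L'}L-1\\
&\overset{(c)}\le k\gamma+\sum_sQ(s)\Bigl(\mathbb E\prod_j\frac{Q_j^V(s)}{Q(s)}-1\Bigr)\overset{(d)}\le c\gamma.
\end{aligned}$$
Here, (a) bounds $H(S|A^k)$ by a cross entropy. Step (b) uses $\mathbb E\log(\ell_j(S)/w_j(S))=I(S;V,M_j|A_j)$ and $\log x\le x-1$. In (c), division by $L$ replaces $P(m^k|V)$ by $\prod_jP(m_j|V)$, and the sum is extended to all $m^k$. Step (d) follows from (7) and (8), since each factor has mean one and is at most $1/\min_sQ(s)$. ∎

**Proposition 1.** Let $0<\epsilon\le\frac12$. Consider any $k$ codes of any blocklength $n$ whose excess rates are at most $\delta$.

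(i) There are a time-sharing variable $V$ and pmfs $P_j^V$ on $\mathcal S\times\hat{\mathcal X}$, with first marginal $Q$, such that
$$\bigl|\Delta^{(k)}-\mathbb E\,\Delta^\times_\epsilon(P_1^V,\dots,P_k^V)\bigr|\le c\,\delta/\epsilon.\tag{9}$$
Averaged over $V$, the test channel $P_j^V$ has mutual information at most $R_j+\delta/\epsilon$, distortion $D_j$, and equivocation at least $\Delta_j-\delta/\epsilon$.

(ii) Suppose also that $\sigma(P_j)\ge\sigma>0$ for all $j$, and put $\eta=\delta/(\epsilon\sigma^2)$. Then the law of $(S_T,A^k)$ is within $c\eta$ of (1), and
$$\bigl|\Delta^{(k)}-\Delta^\times_\epsilon(P_1,\dots,P_k)\bigr|\le c\,\psi(\eta).\tag{10}$$

*Proof:* Take $V$ as in (3). It is independent of $S_T$. Given $(S_T,V)$, the copies are independent, and so are the messages. By Lemma 3, Lemma 4 applies with $\gamma=\delta/\epsilon$.

The chain rule and the fact that conditioning reduces entropy give
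$$H(Y_T|V,M^k)\le\Delta^{(k)}\le H(Y_T|A^k).\tag{11}$$
By (6a), the two bounds differ by at most $c\gamma$.

For (i), let $P_j^v$ be the law of $(\tilde S_{j,T},A_j)$ given $V=v$. Its first marginal is $Q$, because $V$ is independent of $\tilde S_{j,T}$. Given $V=v$, the law of $(S_T,A^k)$ is exactly (1) with $P_j^v$ in place of $P_j$. The expectation in (9) thus equals $H(Y_T|A^k,V)$. This also lies between the bounds in (11), which proves (9). The remaining claims follow from $\mathbb EP_j^V=P_j$ and from the bound $I(\tilde S_{j,T};V|A_j)\le\gamma$ in Lemma 3.

For (ii), the Markov chain $A_j-\tilde S_{j,T}-S_T$ shows that $P_{A_j|S_T}$ is the $j$th factor in (1). It also gives
$$P_{S_T|A_j}(s|a)=(1-\epsilon)P_j(s|a)+\epsilon Q(s).$$
Hence $\sigma(P_{S_TA_j})\ge\sigma/2$, and (6c) yields $\alpha_j\le8\eta$. Now (6b) proves the claim about the joint law. Lemma 2 and (11) then give (10). ∎

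*Remark 3.* Time sharing cannot be omitted from (i). Let $X=Y$ be a fair bit. Let every encoder send the first half of its copy, and let the decoder output an erasure symbol elsewhere. Then $\delta=0$ and $\Delta^{(k)}\ge\frac12\log2$, whereas $\Delta^\times_\epsilon(P_1,\dots,P_k)\to2^{-k}\log2$ as $\epsilon\to0$. In this example $\sigma(P_j)=0$.

At a regular point, the choice of optimal codes has no effect on the limit.

**Proposition 2.** Let $(D,\Delta)$ be regular, with minimizer $P^*$. Consider $k$ sequences of codes such that, as $n\to\infty$,
$$\limsup R_j\le R(D,\Delta),\qquad\limsup D_j\le D,\qquad\liminf\Delta_j\ge\Delta.$$
Then, for every fixed $\epsilon\in(0,\frac12]$,
$$\Delta^{(k)}\to\Delta^\times_\epsilon(P^*,\dots,P^*).$$
Moreover, there is a sequence $\delta(n)\to0$, depending on the codes, such that $\Delta^{(k)}\to\Delta^\times_0(P^*,\dots,P^*)$ whenever $0<\epsilon_n\to0$ and $\delta(n)/\epsilon_n\to0$.

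*Proof:* By Remark 1, every limit point of $P_j$ is a minimizer in (2). Hence $P_j\to P^*$.

Modify each decoder by replacing all symbols that $P^*$ does not use with one symbol that it does use. The messages, and thus $\Delta^{(k)}$, are unchanged. The new empirical test channels still tend to $P^*$, and for large $n$ they use the same symbols as $P^*$. Therefore $\sigma(P_j)\to\sigma(P^*)>0$, and the largest excess rate $\delta(n)$ tends to zero. Both claims follow from (10) and the continuity of $\Delta^\times_\epsilon$ in $\epsilon$ and in its arguments. ∎

*Remark 4.* Let $Y$ be a fair bit and $X=Y\oplus N$, where $N$ is independent of $Y$ and $\Pr[N=1]=\frac14$. Use Hamming distortion with $D=\frac14$, and require $\Delta=H(Y)$.

By Remark 2, the minimizer is unique. It is therefore invariant under complementing $(X,Y,\hat X)$. Put $p_z=\Pr[\hat X\ne Y|N=z]$. Privacy requires $\frac14p_1+\frac34p_0=\frac12$, and the distortion then equals $\frac34-\frac12p_1$. This forces $p_1=1$ and $p_0=\frac13$.

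At $\epsilon=0$, the number of symbols $A_j$ that differ from $Y$ under (1) equals $k$ with probability $\frac14$, and is otherwise binomial with parameters $(k,\frac13)$. This gives the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\Delta^\times_0$ (bits) | 1 | 1 | 0.955 | 0.875 | 0.781 | 0 |

In comparison, $H(Y|X)=0.811$ bits. Hence, for small $\epsilon>0$, five releases by *any* optimal codes leak more than the publication of $X^n$ itself, although each has vanishing leakage rate.

*Remark 5.* Proposition 1 remains valid when $\Omega$ is made public and $Y$ is replaced by the whole record. Further,
$$H(M^k|\Omega)=I(S^n;M^k|\Omega)+\sum_j\bigl[H(M_j|\Omega)-I(S^n;M_j|\Omega)\bigr].$$
In the setting of Proposition 2 with fixed $\epsilon$, it follows that
$$\tfrac1nH(M^k|\Omega)\to I(S;A^k)+\sum_j\bigl[R(D,\Delta)-I(S;A_j)\bigr],$$
evaluated under (1) with $P_j=P^*$. This is the Berger–Tung sum rate [7] for these test channels. Thus even identical optimal quantizers have the joint entropy rate of independent random codebooks.

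### B. Polar codes on identical copies

Proposition 1 says nothing when $\epsilon=0$, where identical deterministic encoders send the same message. We now show that the encoder of [3] behaves differently.

Let $\hat{\mathcal X}=\mathbb Z_q$ with $q$ prime, and fix a pmf $P(s,\hat x)$ with first marginal $Q$. Let $n$ be a power of two, and let $G_n$ be the corresponding Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. Under the *target law*, the pairs $(S_i,\hat X_i)$ are i.i.d. with pmf $P$, and $U^n=\hat X^nG_n$. For $0<\beta<\frac12$, define
$$\mathcal F=\{i:Z(U_i|U^{i-1},S^n)\ge1-2^{-n^\beta}\},\qquad\mathcal D=\{i:Z(U_i|U^{i-1})\le2^{-n^\beta}\},$$
where $Z(A|B)=\frac1{q-1}\sum_{a\ne a'}\sum_b\sqrt{P(a,b)P(a',b)}$. Let $\mathcal I$ contain the remaining indices.

The frozen vector $\Omega_0=U_{\mathcal F}$ is uniform and public. The encoder successively draws $u_i$ from $P(u_i|u^{i-1},s^n)$ for $i\in\mathcal I$ and from $P(u_i|u^{i-1})$ for $i\in\mathcal D$. It sends $u_{\mathcal I}$. The decoder fills in each position in $\mathcal D$ with its most likely value given the preceding symbols, and then applies $G_n^{-1}$. The rate tends to $I(S;\hat X)$ [3].

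**Proposition 3.** Suppose that $I(S;\hat X)>0$ and $\epsilon=0$. Run this encoder $k$ times, with the same uniform frozen vector and independent rounding. Then, for every $\beta'\in(0,\beta)$,
$$\Delta^{(k)}=\Delta^\times_0(P,\dots,P)+O\bigl(2^{-n^{\beta'}}\bigr).$$
Neither optimality of $P$ nor $\sigma(P)>0$ is required.

*Proof:* Call a quantity *negligible* if it is $O(2^{-n^{\beta'}})$ for every $\beta'<\beta$. We first recall why one run is close to the target law [3], [5]. The inequalities $Z^2\log q\le H\le\log(1+(q-1)Z)$ of [17] show that
$$\sum_{i\in\mathcal F}\bigl[\log q-H(U_i|U^{i-1},S^n)\bigr]+\sum_{i\in\mathcal D}H(U_i|U^{i-1})\tag{12}$$
is negligible. By the chain rule, (12) bounds the relative entropy of the target law of $(S^n,U^n)$ with respect to the encoder's law. Its second sum also bounds the decoding error probability under the target law. By Pinsker's inequality, the joint law of $S^n$, $U^n$, and the decoder's output in one run is at negligible distance from the target law.

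We apply Lemma 4 with $V=(T,U_{\mathcal F},S^{\setminus T})$. In the actual scheme, $V$ is independent of $S_T$, and the messages are conditionally independent given $(S_T,V)$. Under the target law, $U^n$ is a function of $\hat X^n$, so
$$I(S_T;V,U_{\mathcal I}|\hat X_T)=0.$$
By Lemma 2, we may therefore take $\gamma$ negligible.

It remains to bound $\alpha_j$. In the Appendix we prove that, under the target law and for all indices $i$ and $b$,
$$\log q-H(U_i|U^{i-1},S^n,\hat X_b)\le n^{O(1)}\bigl[\log q-H(U_i|U^{i-1},S^n)\bigr].\tag{13}$$
Under the same law,
$$I(\hat X_T;V)=\frac1n\sum_bI(\hat X_b;U_{\mathcal F}|S^{\setminus b})\le\max_b\sum_{i\in\mathcal F}\bigl[\log q-H(U_i|U^{i-1},S^n,\hat X_b)\bigr].$$
This is negligible by (12) and (13). Hence $\|P_{\hat X_TV}-P_{\hat X_T}P_V\|$ is negligible under the target law, and therefore also in an actual run. The quantity $\alpha_j$ is at most twice this distance.

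The bounds (11) hold for the present $V$ as well. Combining them with (6a), (6b), and Lemma 2 completes the proof. ∎

*Remark 6.* Reusing the rounding randomness removes the extra leakage on identical copies. However, the excess rate of the polar code tends to zero. If $\sigma(P)>0$, the proof of Proposition 2 shows that the full leakage of independent runs returns as soon as $\epsilon_n$ tends to zero slowly enough.

### C. Sharpness of the threshold

The extra leakage can be avoided by spending a little more rate. The construction uses identical short quantizers, an idea due to [9]. We call a test channel $P$ *flat* if $P(a|s)/P(a)$ takes only one nonzero value.

**Proposition 4.** Let $P$ have mutual information $R^*$, distortion $D^*$, and equivocation $\Delta^*$. There are numbers $r_m=O(m^{-1}\log m)$, with $r_m=1/m$ if $P$ is flat, such that the following holds for every $m\ge2$. As $n\to\infty$ along multiples of $m$, there are codes with public randomness whose empirical test channels tend to $P$ and whose rates are at most $R^*+r_m+o(1)$. If all encoders use the same code and randomness, then for every $k$ and $\epsilon$,
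$$\Delta^{(k)}\ge\Delta^*-r_m-k\Bigl(\frac1m+m\epsilon\log|\hat{\mathcal X}|\Bigr).\tag{14}$$

*Proof:* The strong functional representation lemma [18] gives a variable $\Theta$, independent of $S^m$, and a function $C=\varphi(S^m,\Theta)$ such that $(S^m,C)$ has pmf $P^m$ and
$$H(C|\Theta)\le mR^*+\log(mR^*+1)+O(1).$$
Define $r_m$ so that the right side equals $m(R^*+r_m)$.

If $P$ is flat, let $\Theta$ instead be an i.i.d. list of words drawn from $P_{\hat X}^m$, and let $C$ be the first word with $P^m(C|S^m)>0$. This gives the correct joint law. The index of $C$ is geometric with mean $e^{mR^*}$, so $H(C|\Theta)\le mR^*+1$.

In both cases, $I(S^m;\Theta|C)=H(C|\Theta)-mR^*\le mr_m$. Therefore
$$H(Y^m|C,\Theta)\ge m(\Delta^*-r_m).\tag{15}$$

Apply $\varphi$ to consecutive blocks, using independent public copies of $\Theta$. By the law of large numbers, the output lies with probability $1-o(1)$ in a list, determined by $\Omega_0$, of size $e^{n(R^*+r_m+o(1))}$. The encoder sends its index in this list, or a failure symbol. This proves the claims on the rate and the empirical test channel.

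Let $\mathbf C_0$ be the blockwise output on $S^n$, and $\mathbf C_j$ the output on copy $j$. Corresponding blocks differ with probability at most $m\epsilon$. Fano's inequality gives
$$\tfrac1nH(\mathbf C_j|\mathbf C_0)\le\tfrac1m+m\epsilon\log|\hat{\mathcal X}|.$$
Since $M_j$ is a function of $(\mathbf C_j,\Omega_0)$,
$$n\Delta^{(k)}\ge H(Y^n|\mathbf C_0,\Omega_0)-\sum_jH(\mathbf C_j|\mathbf C_0).$$
Together with (15), this proves (14). ∎

*Remark 7.* Fix $k$, let $\epsilon\to0$, and choose $m$ so that $m\epsilon\to0$ slowly. By (14), the single-release equivocation $\Delta^*$ is preserved with any excess rate $\delta$ satisfying $\delta/(\epsilon\log\frac1\epsilon)\to\infty$. For a flat test channel, $\delta/\epsilon\to\infty$ suffices.

For example, let $X=Y$ be uniform on three symbols, with $d(x,a)=\mathbf 1\{x=a\}$, $D=0$, and $\Delta=\log2$. The unique minimizer outputs one of the two other symbols uniformly. It is flat and has $\sigma>0$. Consider codes whose empirical test channels tend to it. If $\delta/\epsilon\to0$, Proposition 1 forces $\Delta^{(k)}\to2^{1-k}\log2$. If $\delta/\epsilon\to\infty$, Proposition 4 attains $\log2$. The threshold $\delta\asymp\epsilon$ is therefore sharp in this example. We do not know whether the logarithmic factor is necessary for test channels that are not flat.

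## References

[1] S. R. Ganta, S. P. Kasiviswanathan, and A. Smith, "Composition attacks and auxiliary information in data privacy," in *Proc. ACM SIGKDD*, 2008.

[2] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, 1983.

[3] F. Mokhtarinezhad, J. Kliewer, and O. Simeone, "Lossy compression with privacy constraints: Optimality of polar codes," arXiv preprint, Apr. 2015.

[4] S. B. Korada and R. Urbanke, "Polar codes are optimal for lossy source coding," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

[5] J. Honda and H. Yamamoto, "Polar coding without alphabet extension for asymmetric models," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[6] R. A. Chou and M. R. Bloch, "Polar coding for the broadcast channel with confidential messages: A random binning analogy," arXiv:1411.0281.

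[7] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, Ph.D. dissertation, Cornell University, 1978.

[8] A. B. Wagner, B. G. Kelly, and Y. Altuğ, "Distributed rate-distortion with common components," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, 2011.

[9] F. Shirani and S. S. Pradhan, "Finite block-length gains in distributed source coding," in *Proc. IEEE ISIT*, 2014.

[10] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.

[11] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

[12] C. Schieler and P. Cuff, "A connection between good rate-distortion codes and backward DMCs," in *Proc. IEEE ITW*, 2013.

[13] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

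[14] M. Peleg, A. Sanderovich, and S. Shamai, "On extrinsic information of good binary codes operating over Gaussian channels," *European Trans. Telecommunications*, vol. 18, no. 2, 2007.

[15] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[16] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, no. 5, 2004.

[17] E. Şaşoğlu, "Polarization and polar codes," *Foundations and Trends in Communications and Information Theory*, vol. 8, no. 4, 2012.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

## Appendix

*Proof of (13):* For a pair $(A;O)$ with $A\in\mathbb Z_q$, put
$$\Lambda=\log q-H(A|O),\qquad\phi(r)=\mathbb E\Bigl|\mathbb E\bigl[e^{2\pi\mathrm irA/q}\,\big|\,O\bigr]\Bigr|^2.$$
The relative entropy of a pmf $p$ with respect to the uniform pmf $u$ lies between $\frac12\|p-u\|_2^2$ and $q\|p-u\|_2^2$. Parseval's identity therefore gives
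$$\frac1{2q}\sum_{r\ne0}\phi(r)\le\Lambda\le\sum_{r\ne0}\phi(r).\tag{16}$$

From two independent pairs, the polar transform forms the minus pair $(A_1+A_2;O_1,O_2)$ and the plus pair $(A_2;A_1+A_2,O_1,O_2)$. We have $\phi^-=\phi_1\phi_2$, and the chain rule gives $\Lambda^-+\Lambda^+=\Lambda_1+\Lambda_2$. Hence
$$\Lambda^-\le4q^2\Lambda_1\Lambda_2,\qquad\Lambda^+\le\Lambda_1+\Lambda_2.\tag{17}$$
If the two pairs are identically distributed, then also
$$\Lambda^-\ge\frac{\Lambda_1^2}{2q^2},\qquad\Lambda^+\ge\Lambda_1.\tag{18}$$
The first bound in (18) follows from (16) and the Cauchy–Schwarz inequality. The second holds because conditioning reduces entropy.

The pair $(U_i;U^{i-1},S^n)$ is the root of a binary tree with leaves $(\hat X_t;S_t)$. At each level, the same operation, determined by $i$, is applied to all nodes. Revealing $\hat X_b$ modifies one leaf, and hence one node at each level. Let $\lambda_l$ be the value of $\Lambda$ at an unmodified node of level $l$, and let $\lambda_l'$ be its value at the modified node.

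At the leaves, $\lambda_0\ge I(S;\hat X)>0$ and $\lambda_0'=\log q$. Suppose that $\lambda_l'\le\kappa\lambda_l$ with $\kappa\ge1$. By (17) and (18), a minus step gives
$$\lambda_{l+1}'\le4q^2\kappa\lambda_l^2\le8q^4\kappa\lambda_{l+1},$$
and a plus step gives
$$\lambda_{l+1}'\le(\kappa+1)\lambda_l\le2\kappa\lambda_{l+1}.$$
At the root, the ratio is therefore at most $(8q^4)^{\log_2n}(\log q)/\lambda_0$. This is polynomial in $n$, uniformly in $i$ and $b$. ∎
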